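\documentclass[10pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\rU}{\mathrm{U}}
\newcommand{\Gd}{\mathbb{G}_{\mathrm{div}}}
\newcommand{\Vd}{\mathbb{V}_{\mathrm{div}}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\newcommand{\goes}{\rightsquigarrow}
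\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Stirring a binary fluid with logarithmic potential]{Small-time reachable states and the cheap control limit for the local Cahn-Hilliard-Navier-Stokes system with logarithmic potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the local Cahn-Hilliard-Navier-Stokes system with logarithmic potential and regular initial data in a smooth bounded domain of dimension two or three. The only control is a distributed force on the fluid, of unrestricted size. We determine the concentration profiles that can be approached in $L^2$ in arbitrarily short time. A profile with values in $[-1,1]$ and the right mean has this property if and only if the differential inequality $3zz''+(z')^2+\Gamma\ge0$ has a weak solution $z\in H^1_0(-1,1)$. Here $\Gamma$ is the second primitive of the difference between the distributions of values of the initial and final profiles. The resulting order lies strictly between majorization and comparison of variances. For data of small amplitude $\delta$, changing the shape of the distribution costs a fraction of the amplitude of order $\sqrt\delta$, and we find the sharp constant. Finally, for a bounded running cost of the concentration, the cheap control limit of the value function depends on the state only through this distribution. Its terminal value is the lower envelope of the terminal cost for the new order.
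\end{abstract}

\keywords{Cahn-Hilliard equation, Navier-Stokes equation, Logarithmic potential, Reachable set, Majorization, Value function, Cheap control}
\subjclass[2020]{35K35, 35Q35, 49L20, 76D55, 93B03, 93C20}
\maketitle

\section{Introduction}

A mixture of two incompressible fluids of equal density can be described by a velocity $\bu$ and a relative concentration $\varphi$, with $\varphi=\pm1$ in the pure phases. Let $\Omega\subset\R^d$, $d\in\{2,3\}$, be a bounded connected open set with smooth boundary. The local Cahn-Hilliard-Navier-Stokes (CHNS) system, or model H, reads
\begin{align}
\varphi_t+\bu\cdot\nabla\varphi=\Delta\mu,\qquad \mu&=-\Delta\varphi+f(\varphi)&&\text{in }\Omega\times(\tau,T),\label{CH}\\
\bu_t-\nu\Delta\bu+(\bu\cdot\nabla)\bu+\nabla\pi&=\mu\nabla\varphi+\rU,\qquad\dv\bu=0&&\text{in }\Omega\times(\tau,T),\label{NS}\\
\bu=0,\qquad\partial_\bn\varphi&=\partial_\bn\mu=0&&\text{on }\partial\Omega\times(\tau,T),\label{BC}
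\end{align}
with $(\varphi,\bu)(\tau)=(\rho,\bv)$. The viscosity $\nu$ is positive and the force $\rU$ is the control. We take $f=F'$, where $F$ is the logarithmic potential
\begin{equation}\label{log}
F(s)=\frac{c_1}{2}\big[(1+s)\log(1+s)+(1-s)\log(1-s)\big]-\frac{c_0}{2}s^2,\qquad c_0,c_1>0.
\end{equation}
The singularities of $f$ confine $\varphi$ to $[-1,1]$, and the mean of $\varphi$ is conserved. For the well-posedness theory we refer to \cite{Boyer,Abels,GMT,AGG}.

Dharmatti and Perisetti \cite{DP} applied dynamic programming to this system in two dimensions. They name the logarithmic potential as the typical one, and carry out their analysis for regular potentials. Their controls satisfy $\|\rU(t)\|_{L^2}\le R$, and they study the Hamilton-Jacobi-Bellman (HJB) equation for the value function $\cV(\tau,\rho,\bv)$, with terminal condition $\cV(T,\cdot)=g$. The control enters that equation only through $\partial_\bv\cV$. In the cheap control limit, where $R\to\infty$ and the price of stirring tends to zero, the Hamiltonian becomes infinite unless $\partial_\bv\cV=0$. This raises a question about the variable that is not forced. How much does the limiting value function remember about $\rho$, and what becomes of the terminal condition? To answer it, one has to know which concentrations can be produced from $\rho$ by stirring in vanishing time.

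Known controllability results use a source in the concentration equation. This is the case in \cite{HMT} for the Cahn-Hilliard equation, in \cite{BDMM} for a Cahn-Hilliard-Burgers model, and in \cite{HMW} for the CHNS system on the torus with quartic potential. For stirring alone, Feng, Feng, Iyer and Thiffeault \cite{FFIT} proved, for the quartic potential, that sufficiently mixing flows drive $\varphi$ to its mean. When there is no diffusion, stirring preserves the distribution of values and can approximate every rearrangement \cite{Shn,BG}; see also \cite{EB,Hu}. With second order diffusion, every convex integral of the solution decreases, so the solution is majorized by its initial datum. Equation \eqref{CH} is of fourth order and has no such monotonicity. We know of no description of its reachable states for the potential \eqref{log}.

In this work we give such a description in small time. Let $(\rho,\bv)$ be regular data and let $\psi:\Omega\to[-1,1]$ have the same mean as $\rho$. Put
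\[
\Gamma(s)=\frac1{|\Omega|}\int_\Omega\big[(s-\rho)_+-(s-\psi)_+\big]\,dx .
\]
We prove that $\psi$ can be approached in $L^2$ in arbitrarily short time, by a distributed force of unrestricted size, if and only if
\begin{equation}\label{introODE}
3zz''+(z')^2+\Gamma\ge0,\qquad z(-1)=z(1)=0,
\end{equation}
has a weak solution. The criterion does not depend on $\nu$, $c_0$, $c_1$, the dimension or the shape of $\Omega$. Majorization is the case $z=0$, but \eqref{introODE} allows more. For example, a positive volume of each pure phase can be extracted from any nonconstant datum. On the other hand, only rearrangements are possible without loss of variance. For data of amplitude $\delta$, the least relative loss is asymptotic to an explicit multiple of $\sqrt\delta$. Thus the singularities of $f$ matter even when the initial and final profiles are far from $\pm1$.

The obstructions are integrals $\int h(\varphi)$ that decrease under the biharmonic heat flow. For powers of a nonnegative solution, such entropies are known from thin film theory \cite{BBD,DGG} and from the work of Langer and Maz'ya \cite{LM}. Our identity \eqref{squares} extends to general $h$ the decomposition into squares used for powers by Dal Passo, Garcke and Gr\"un \cite{DGG}, in the spirit of \cite{JM}. To show that there are no other obstructions, we arrange a very small part of the fluid in fine layers, let the layers relax, and rebuild them many times from the remaining fluid. This reuse of a small auxiliary system is the idea behind the cancellation law of Lieb and Yngvason \cite{LY}.

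Section \ref{sec:setting} contains the functional setting and the stability estimates. In Section \ref{sec:entropy} we introduce the order \eqref{introODE} and prove the entropy inequalities. The reachable states are characterized in Section \ref{sec:reach} (see Theorem \ref{main}), and the sharp loss for small data is computed in Section \ref{sec:small} (see Theorem \ref{sharp}). In Section \ref{sec:value} we return to the value function (see Theorem \ref{value}). We do not describe the reachable set at a fixed positive time, and we do not derive an HJB equation for the limit. The results of \cite{DP} are not used in the proofs.

\section{Mathematical setting}\label{sec:setting}

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2(\Omega)$, and $\overline\psi$ for the mean of $\psi$. The closures in $L^2$ and $H^1_0$ of the solenoidal test fields are $\Gd$ and $\Vd$. The Leray projector is $\mathcal P$, and $A$ is the Stokes operator, with $D(A)=H^2\cap\Vd$. Let $A_N$ be the Neumann realization of $-\Delta$, and $B_N$ its restriction to functions of mean zero. For such functions we set $\|e\|_{-1}=\|\nabla B_N^{-1}e\|$, so that
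\begin{equation}\label{interp}
\|e\|^2\le\|e\|_{-1}\|\nabla e\|.
\end{equation}
Note that $F$ is bounded on $[-1,1]$ and $f'\ge-c_0$. We fix $m\in(-1,1)$ and define
\begin{align*}
\cB&=\{\psi\in L^2(\Omega):\ |\psi|\le1,\ \overline\psi=m\},\\
\cD&=\{\rho\in\cB\cap D(A_N):\ |\rho|<1\text{ a.e.},\ -\Delta\rho+f(\rho)\in H^1(\Omega)\}.
\end{align*}
Both sets carry the topology of $L^2$. By regular data we mean $(\rho,\bv)\in\cD\times D(A)$.

\begin{theorem}[Theorem 2.4, \cite{AGG}]\label{exist}
Let $\rho\in\cD$ and $\bu\in L^2(\tau,T;\Vd)$. Then \eqref{CH}, with the Neumann conditions in \eqref{BC} and $\varphi(\tau)=\rho$, has a unique solution such that $|\varphi|<1$ a.e.\ and
\begin{gather*}
\varphi\in L^\infty(\tau,T;W^{2,6})\cap H^1(\tau,T;H^1),\qquad f(\varphi)\in L^\infty(\tau,T;L^6),\\
\mu\in L^\infty(\tau,T;H^1)\cap L^2(\tau,T;H^3).
\end{gather*}
\end{theorem}

By weak compactness and Fatou's lemma, $\varphi(t)\in\cD$ for every $t$. The energy $E(\varphi)=\int_\Omega(\frac12|\nabla\varphi|^2+F(\varphi))$ satisfies
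\begin{equation}\label{energy}
\frac{d}{dt}E(\varphi)+\|\nabla\mu\|^2=(\varphi\bu,\nabla\mu)=-\int_\Omega\nabla\bu:\nabla\varphi\otimes\nabla\varphi .
\end{equation}

\begin{definition}
A \emph{trajectory} from $(\rho,\bv)\in\cD\times D(A)$ with control $\rU\in L^\infty(\tau,T;\Gd)$ is a pair $(\varphi,\bu)$ with the following properties. The velocity $\bu\in L^2(\tau,T;\Vd)$ is weakly continuous in $\Gd$, with $\bu(\tau)=\bv$. The concentration $\varphi$ is given by Theorem \ref{exist}. Equation \eqref{NS} holds in the weak sense.
\end{definition}

We shall not need uniqueness of the trajectory for a given control. Every Lipschitz curve $\bu:[\tau,T]\to D(A)$ with $\bu(\tau)=\bv$ is the velocity of a trajectory. Indeed, by Theorem \ref{exist},
\[
\rU=\bu_t+\nu A\bu+\mathcal P\big((\bu\cdot\nabla)\bu-\mu\nabla\varphi\big)\in L^\infty(\tau,T;\Gd).
\]
We may therefore prescribe the velocity, and in particular hold the fluid at rest. Until Section \ref{sec:value} we take $\tau=0$.

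The \emph{law} $[\psi]$ of a function on $\Omega$ is the image under $\psi$ of normalized Lebesgue measure. For a periodic function on $\R$, the law and the mean are taken over one period. On $[-1,1]$, weak convergence of laws is convergence in the Wasserstein distance $W_2$. For a finite nonnegative measure $p$ with compact support, put
\[
\Phi_p(s)=\int(s-x)_+\,dp(x).
\]
If $p$ and $q$ have the same mass and first moment, then $\Phi_p-\Phi_q$ vanishes outside the convex hull of their supports, and
\begin{equation}\label{pairing}
\int h\,d(p-q)=\int h''\,(\Phi_p-\Phi_q)\,ds\qquad(h\in C^2).
\end{equation}
For such measures we write $q\cx p$ if $\Phi_q\le\Phi_p$. This is the convex order, or majorization. For $\psi\in\cB$ and $0<\eta<1$, let
\begin{equation}\label{smoothing}
\psi_\eta=m+(1-\eta)(e^{-\eta A_N}\psi-m).
\end{equation}
This function is smooth on $\overline\Omega$, lies in $\cB\cap D(A_N)$ and satisfies $\max|\psi_\eta|<1$. It tends to $\psi$ as $\eta\to0$, and $[\psi_\eta]\cx[\psi]$ by Jensen's inequality.

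\begin{lemma}[Ryff \cite{Ryff}, Brown \cite{Brown}]\label{ryff}
If $\psi,\phi\in\cB$ and $[\phi]\cx[\psi]$, then $\phi$ is a weak limit in $L^2$ of functions with law $[\psi]$.
\end{lemma}

Let $\mathcal G$ be the group of time-one maps of solenoidal fields $\bb\in C_c^\infty((0,1)\times\Omega;\R^d)$. The next lemma is a version of results in \cite{Shn,BG}. We recall the argument for a general domain.

\begin{lemma}\label{rearr}
For $\psi_1,\psi_2\in L^2(\Omega)$, we have $\inf_{X\in\mathcal G}\|\psi_1\circ X^{-1}-\psi_2\|\le|\Omega|^{1/2}W_2([\psi_1],[\psi_2])$.
\end{lemma}

\begin{proof}
By density we may assume $\psi_i\in C(\overline\Omega)$. Since $\Omega$ is connected, it is covered, up to a set of small measure, by cubes of a fine grid that lie in $\Omega$ and are connected through their faces. Order the cubes by the values of $\psi_1$ at their centres, and again by those of $\psi_2$. The permutation matching the two orders attains the right-hand side up to an error as small as we wish. It is a product of exchanges of adjacent cubes. Composition with a measure-preserving map is an isometry of $L^2$, so it suffices to approximate one exchange in measure by elements of $\mathcal G$.

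Let $d=2$, and let the two squares form the rectangle $[-1,1]\times[-\frac12,\frac12]$. The Hamiltonian $H=(x_1^{2j}+(2x_2)^{2j})^{1/j}$ is even and homogeneous of degree two. Hence all its nontrivial orbits have the same period, and its flow at half that period is $x\mapsto-x$. Multiply $\nabla^\perp H$ by $\chi(H)$, where $\chi\in C_c^\infty(0,1)$ equals one on $[1/j,1-1/j]$. As $j\to\infty$, the resulting maps converge in measure to the half-turn of the rectangle, which exchanges the squares. For $d=3$, multiply also by a cutoff in $x_3$.
\end{proof}

We now prove the continuous dependence estimates used below.

\begin{lemma}\label{stab}
Let $\varphi$ be a solution on $[0,t_1]$ given by Theorem \ref{exist}.
\begin{itemize}
\item[(i)] If $\phi$ is another such solution with the same velocity, then $e=\varphi-\phi$ satisfies
\[
\sup_{[0,t_1]}\|e\|_{-1}^2+\int_0^{t_1}\|\nabla e\|^2\,dt\le2\|e(0)\|_{-1}^2\exp\Big(C\int_0^{t_1}(1+\|\nabla\bu\|^2)\,dt\Big).
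\]
\item[(ii)] Let $\phi,\tilde\mu$ be smooth on $[0,t_1]\times\overline\Omega$, with vanishing normal derivatives. Suppose that $|\phi|<1$, $\overline\phi=m$ and $\phi_t=\Delta\tilde\mu$. Put $r=\tilde\mu+\Delta\phi-f(\phi)$. Then $e=\varphi-\phi$ satisfies
\[
\sup_{[0,t_1]}\|e\|_{-1}^2+\int_0^{t_1}\|\nabla e\|^2\,dt\le2\|e(0)\|_{-1}^2+Ct_1\big(1+\sup|r|+\|\bu\|_{L^\infty(0,t_1;L^2)}\big).
\]
\end{itemize}
The constant $C$ depends only on $\Omega$ and $c_0$.
\end{lemma}

\begin{proof}
Test the equation for $e$ with $B_N^{-1}e$ and use $f'\ge-c_0$. In case (i), by \eqref{interp} and $H^1\subset L^6$,
\[
\frac12\frac d{dt}\|e\|_{-1}^2+\|\nabla e\|^2\le c_0\|e\|^2+(e\bu,\nabla B_N^{-1}e)\le\frac12\|\nabla e\|^2+C(1+\|\bu\|_{L^3}^2)\|e\|_{-1}^2,
\]
and Gronwall's lemma applies. In case (ii), the same left-hand side is at most $c_0\|e\|^2+(r,e)+(\varphi\bu,\nabla B_N^{-1}e)$. We use $|\varphi|\le1$ and $|e|\le2$, and integrate.
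\end{proof}

\begin{lemma}\label{fast}
Let $\rho\in\cD$, and let $X\in\mathcal G$ be generated by $\bb$. The solution $\varphi^\epsilon$ with datum $\rho$ and velocity $\epsilon^{-1}\bb(t/\epsilon)$ satisfies $\varphi^\epsilon(\epsilon)\to\rho\circ X^{-1}$ in $L^2$ as $\epsilon\to0$.
\end{lemma}

\begin{proof}
The last form of \eqref{energy} and Gronwall's lemma bound $\sup_{[0,\epsilon]}\|\nabla\varphi^\epsilon\|$ and $\int_0^\epsilon\|\nabla\mu^\epsilon\|^2dt$ independently of $\epsilon$. Let $X_s$ be the flow of $\bb$ and $e(t)=\varphi^\epsilon(t)-\rho\circ X_{t/\epsilon}^{-1}$. Then $e$ is bounded in $H^1$, and
\[
\|e(\epsilon)\|^2=-2\int_0^\epsilon(\nabla\mu^\epsilon,\nabla e)\,dt\le C\sqrt\epsilon.\qedhere
\]
\end{proof}

\section{Entropy inequalities}\label{sec:entropy}

\subsection{An order on laws}
Functions in $H^1_0$ of an interval are extended by zero to $\R$. For a smooth weight $a\ge0$ and such a function $z$, we set
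\[
Q(a,z)=\int\big(2a(z')^2+3a'zz'\big)\,ds=\int\Big(2a(z')^2-\frac32a''z^2\Big)ds .
\]
If $z=(z_1^2+z_2^2)^{1/2}$, then $zz'=z_1z_1'+z_2z_2'$ and $(z')^2\le(z_1')^2+(z_2')^2$. Therefore
\begin{equation}\label{subadd}
Q\big(a,(z_1^2+z_2^2)^{1/2}\big)\le Q(a,z_1)+Q(a,z_2).
\end{equation}

\begin{definition}\label{deforder}
A function $h\in C^\infty([-1,1])$ is an \emph{entropy} if $h''\ge0$ and $Q(h'',z)\ge0$ for all $z\in H^1_0(-1,1)$. For $\rho,\psi\in\cB$, put $\Gamma=\Phi_{[\rho]}-\Phi_{[\psi]}$. We write $\psi\preceq\rho$ if there is $z\in H^1_0(-1,1)$ such that
\begin{equation}\label{ODE}
3(zz')'-2(z')^2+\Gamma\ge0\quad\text{in the sense of distributions on }\R.
\end{equation}
\end{definition}

Inequality \eqref{ODE} is the weak form of \eqref{introODE}. It says that $Q(a,z)\le\int a\Gamma$ for all nonnegative $a\in C^\infty([-1,1])$. Where $z\ne0$, the function $Y=|z|^{4/3}$ satisfies
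\begin{equation}\label{Y}
3zz'=\tfrac94\sqrt Y\,Y',\qquad3(zz')'-2(z')^2=\tfrac94\sqrt Y\,Y''.
\end{equation}

\begin{proposition}\label{dual}
Let $\rho,\psi\in\cB$. Then $\psi\preceq\rho$ if and only if $\int_\Omega h(\psi)\le\int_\Omega h(\rho)$ for every entropy $h$.
\end{proposition}

\begin{proof}
If $z$ solves \eqref{ODE} and $h$ is an entropy, then $\int h''\Gamma\ge Q(h'',z)\ge0$, and \eqref{pairing} gives the inequality.

Suppose that \eqref{ODE} has no solution. For $a\ge0$, the form $Q(a,\cdot)$ is weakly lower semicontinuous on bounded subsets of $H^1_0(-1,1)$. The sublevel sets of $Q(1,\cdot)$ are weakly compact. Hence there are finitely many nonnegative weights $a_1=1,a_2,\dots,a_N$ such that the point $(\int a_i\Gamma)_{i\le N}$ does not belong to
\[
\mathcal C=\{x\in\R^N:\ \text{there is }z\in H^1_0(-1,1)\text{ with }Q(a_i,z)\le x_i\text{ for all }i\}.
\]
The set $\mathcal C$ is closed by the same compactness. It is a convex cone by \eqref{subadd}, and it contains the positive orthant. Separation gives $\alpha_i\ge0$ such that $a=\sum\alpha_ia_i$ satisfies $Q(a,\cdot)\ge0$ and $\int a\Gamma<0$. A second primitive of $a$ is an entropy for which the inequality fails.
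\end{proof}

In particular, $\preceq$ is transitive and $\{\psi\in\cB:\psi\preceq\rho\}$ is closed and convex. Taking $z=0$ and $h(s)=s^2$, respectively, we obtain
\[
[\psi]\cx[\rho]\ \Longrightarrow\ \psi\preceq\rho\ \Longrightarrow\ \|\psi\|\le\|\rho\|.
\]
Neither implication can be reversed.

\begin{example}\label{exrigid}
Let $\psi\preceq\rho$. The functions $3s^2\pm s^3$ are entropies, so
\[
\Big|\int_\Omega(\psi^3-\rho^3)\Big|\le3\big(\|\rho\|^2-\|\psi\|^2\big).
\]
If $\|\psi\|=\|\rho\|$, then $2\int(z')^2\le\int\Gamma=0$. Hence $z=0$ and $\Gamma\ge0$, which forces $\Gamma=0$. So $\psi$ is a rearrangement of $\rho$.
\end{example}

\begin{example}\label{expure}
Let $\rho\in\cB$ be nonconstant, and let $p_*$ be the law on $\{-1,1\}$ with mean $m$. If $[\psi]=(1-\alpha)\delta_m+\alpha p_*$ and $\alpha>0$ is small, then $\psi\preceq\rho$.

Indeed, $\Phi_{[\rho]}-\Phi_{\delta_m}$ is nonnegative, and is at least some $c>0$ on a compact interval $J\subset(-1,1)$ around $m$. Thus $\Gamma\ge c\mathbf 1_J-\alpha(1-|s|)$ on $[-1,1]$. Let $w$ be smooth and positive on $(-1,1)$, equal to $(1+s)^3$ to the left of $J$ and to $(1-s)^3$ to the right. For $z=\sqrt{\alpha w}$, the expression $3(zz')'-2(z')^2$ equals $\frac92\alpha(1\pm s)$ on the two sides of $J$ and is $O(\alpha)$ on $J$. This gives \eqref{ODE}.
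\end{example}

\subsection{Entropies and the biharmonic flow}
We first show that one-dimensional profiles detect every convex function that is not an entropy.

\begin{lemma}\label{profiles}
Let $h$ be smooth and convex on $[s_0,s_1]$. Suppose that the integral of $h'(\theta)\theta''''$ over a period is nonnegative for every smooth periodic $\theta:\R\to[s_0,s_1]$. Then $Q(h'',z)\ge0$ for all $z\in H_0^1(s_0,s_1)$.
\end{lemma}

\begin{proof}
Put $a=h''$. It suffices to consider $z\in C_c^\infty(s_0,s_1)$. For $\epsilon>0$ let
\[
z_0=\big((s-s_0)(s_1-s)\big)^{3/4},\qquad Y=(z^2+\epsilon z_0^2)^{2/3}.
\]
Then $Y$ is smooth on $[s_0,s_1]$ and positive inside, with simple zeros at the endpoints. The solution of $\theta''=\frac12Y'(\theta)$ with $\theta(0)=s_0$, $\theta'(0)=0$ is therefore periodic. It satisfies $(\theta')^2=Y(\theta)$ and crosses $[s_0,s_1]$ twice in each period. Since $\theta'''=\frac12Y''(\theta)\theta'$, integration over a period gives
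\[
0\le-\int a(\theta)\theta'\theta'''=-\int_{s_0}^{s_1}a\sqrt Y\,Y''\,ds=\frac49Q(a,Y^{3/4})\le\frac49\big(Q(a,z)+\epsilon Q(a,z_0)\big).
\]
Here we used \eqref{Y}, the vanishing of $\sqrt Y\,Y'$ at the endpoints, and \eqref{subadd}. Now let $\epsilon\to0$.
\end{proof}

Conversely, the one-dimensional condition suffices in $\Omega$, up to an error that is uniform in the velocity.

\begin{proposition}\label{entropy}
Let $h$ be an entropy and $\eta>0$. There is a constant $C_\eta$, independent of the datum and the velocity, such that every solution given by Theorem \ref{exist} satisfies
\[
\int_\Omega h(\varphi(t))\le\int_\Omega h(\varphi(0))+\eta|\Omega|+C_\eta t.
\]
\end{proposition}

\begin{proof}
\textbf{Step 1:} We construct two auxiliary coefficients. Put $a=h''+\eta$, so that $Q(a,z)>0$ for $z\ne0$. Consider the Jacobi equation $4(a\zeta')'+3a''\zeta=0$. The solution with $\zeta(-1)=0$, $\zeta'(-1)=1$ has no zero in $(-1,1]$, since otherwise its truncation at that zero would annihilate $Q(a,\cdot)$. Adding the analogous solution from the right endpoint, we get a solution $\zeta>0$ on $[-1,1]$. Set
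\[
k=-\frac{2\zeta'}{3\zeta},\qquad\beta=\frac{2ak-a'}3.
\]
The Jacobi equation gives $(2ak)'=a''+3ak^2$, that is, $\beta'=ak^2$.

\textbf{Step 2:} Let $\phi:\overline\Omega\to[-1,1]$ be smooth with $\partial_\bn\phi=0$. We evaluate $a,k,\beta$ at $\phi$ and write $N=\nabla\phi\cdot D^2\phi\nabla\phi$. Then
\begin{align*}
\dv\big(\beta|\nabla\phi|^2\nabla\phi\big)&=ak^2|\nabla\phi|^4+\beta\big(2N+|\nabla\phi|^2\Delta\phi\big),\\
\dv\big(a(D^2\phi\nabla\phi-\Delta\phi\nabla\phi)\big)&=a\big(|D^2\phi|^2-(\Delta\phi)^2\big)+a'\big(N-|\nabla\phi|^2\Delta\phi\big).
\end{align*}
Substituting the value of $\beta$, we obtain
\begin{multline}\label{squares}
a(\Delta\phi)^2+a'|\nabla\phi|^2\Delta\phi+\dv\Big(\beta|\nabla\phi|^2\nabla\phi+\frac23a(D^2\phi\nabla\phi-\Delta\phi\nabla\phi)\Big)\\
=\frac23a\big|D^2\phi+k\nabla\phi\otimes\nabla\phi\big|^2+\frac13a\big(\Delta\phi+k|\nabla\phi|^2\big)^2\ge0.
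\end{multline}
On $\partial\Omega$ the vector $\nabla\phi$ is tangential. Differentiating $\bn\cdot\nabla\phi=0$ along it gives $|\bn\cdot D^2\phi\nabla\phi|\le C|\nabla\phi|^2$. Hence
\begin{equation}\label{coercive}
\int_\Omega\big(a(\Delta\phi)^2+a'|\nabla\phi|^2\Delta\phi\big)\ge-C_\eta\int_{\partial\Omega}|\nabla\phi|^2.
\end{equation}
Since $H^2\subset W^{1,4}\cap L^\infty$, approximation by $e^{-\epsilon A_N}\phi$ extends \eqref{coercive} to all $\phi\in D(A_N)$ with $|\phi|\le1$.

\textbf{Step 3:} Let $\tilde h(s)=h(s)+\eta s^2$, so that $\tilde h''=a+\eta$. The transport term does not change $\int\tilde h(\varphi)$, and two integrations by parts give
\[
\frac d{dt}\int_\Omega\tilde h(\varphi)=\big(\mu,\Delta[\tilde h'(\varphi)]\big)=-\big(\Delta\varphi,\Delta[\tilde h'(\varphi)]\big)+\big(f(\varphi),\Delta[\tilde h'(\varphi)]\big).
\]
Let $f_j$ be the continuous function that equals $f$ on $[-1+1/j,1-1/j]$ and is constant on each side. Then
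\[
\big(f_j(\varphi),\Delta[\tilde h'(\varphi)]\big)=-\int_\Omega f_j'(\varphi)\tilde h''(\varphi)|\nabla\varphi|^2\le c_0\max\tilde h''\,\|\nabla\varphi\|^2.
\]
As $f_j(\varphi)\to f(\varphi)$ in $L^2$, the same bound holds for $f$. Together with \eqref{coercive}, this yields
\[
\frac d{dt}\int_\Omega\tilde h(\varphi)\le-\eta\|\Delta\varphi\|^2+C_\eta\Big(\|\nabla\varphi\|^2+\int_{\partial\Omega}|\nabla\varphi|^2\Big).
\]
By elliptic regularity and compactness of the trace, the bracket is at most $\epsilon\|\Delta\varphi\|^2+C_\epsilon\|\varphi\|^2$ for every $\epsilon>0$. Since $|\varphi|\le1$, the right-hand side is bounded above by a constant. Integration in time finishes the proof.
\end{proof}

\begin{lemma}\label{short}
Let $\rho_n\in\cD$, $\rho_n\to\psi$ and $t_n\to0$. Let $\varphi_n$ be solutions with data $\rho_n$ whose velocities are bounded in $L^\infty(0,t_n;L^2)$, uniformly in $n$. Then $\varphi_n(t_n)\to\psi$ in $L^2$.
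\end{lemma}

\begin{proof}
Apply Lemma \ref{stab}(ii) with $\phi=\psi_\eta$ from \eqref{smoothing} and $\tilde\mu=0$. Letting $n\to\infty$ and then $\eta\to0$, we see that $\varphi_n(t_n)\to\psi$ weakly. Proposition \ref{entropy} with $h(s)=s^2$ gives $\limsup\|\varphi_n(t_n)\|\le\|\psi\|$, so the convergence is strong.
\end{proof}

\section{Reachable states}\label{sec:reach}

Fix $(\rho,\bv)\in\cD\times D(A)$. Let $\cM$ be the set of laws $p$ for which there are times $t_n\to0$ and trajectories $(\varphi_n,\bu_n)$ from $(\rho,\bv)$ with
\begin{equation}\label{defM}
\bu_n(t_n)=0,\qquad[\varphi_n(t_n)]\to p.
\end{equation}
This is a closed set of laws on $[-1,1]$ with mean $m$. It contains $[\rho]$, by Lemma \ref{short} applied to $\bu_n(t)=(1-t/t_n)\bv$. Lemmas \ref{rearr} and \ref{fast} give the following property.
\begin{itemize}
\item[(\textbf R)] If $[\psi]\in\cM$, then the trajectories in \eqref{defM} can be chosen so that $\varphi_n(t_n)\to\psi$ in $L^2$.
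\end{itemize}

\subsection{Operations on reachable laws}
The first operation is mixing.

\begin{proposition}\label{mixing}
If $p\in\cM$ and $q\cx p$, then $q\in\cM$.
\end{proposition}

\begin{proof}
Take $\psi$ with law $q$, and let $\phi=\psi_\eta$. By Lemma \ref{ryff}, $\phi$ is a limit in the norm $\|\cdot\|_{-1}$ of functions with law $p$. Given $t>0$, property (R) lets us reach, in time at most $t$, a state at rest with $\|\varphi-\phi\|_{-1}^2\le t$. Hold the fluid at rest for a further time $t$, and apply Lemma \ref{stab}(ii) with $\tilde\mu=0$. On this interval, $e=\varphi-\phi$ satisfies
\[
\sup\|e\|_{-1}^2+\int\|\nabla e\|^2\le C_\eta t.
\]
By \eqref{interp}, $\|e\|^2\le C_\eta\sqrt t$ at some instant. Letting $t\to0$ gives $[\psi_\eta]\in\cM$. Now let $\eta\to0$.
\end{proof}

For $0<\kappa<1$, let $p^\kappa$ be the image of $p$ under the contraction $s\mapsto m+\kappa(s-m)$. The image of $[-1,1]$ is a compact interval $I_\kappa\subset(-1,1)$. If $p$ is a law with mean $m$, convexity gives
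\begin{equation}\label{contract}
\Phi_p-\Phi_{p^\kappa}\ge(1-\kappa)(\Phi_p-\Phi_{\delta_m})\ge0.
\end{equation}
The second operation is the relaxation of fine layers. We write $S_\sigma=e^{-\sigma\partial_y^4}$ for the biharmonic heat semigroup on periodic functions of one variable.

\begin{proposition}\label{layers}
Let $\theta$ be smooth and periodic, with $|S_\sigma\theta|\le1$ for $0\le\sigma\le\sigma_1$. Let $\alpha>0$ and let $\lambda$ be a nonnegative measure. If $p=\lambda+\alpha[\theta]\in\cM$, then $q=\lambda+\alpha[S_{\sigma_1}\theta]\in\cM$.
\end{proposition}

\begin{proof}
We may assume that $\theta$ is nonconstant and $\sigma_1>0$. Let $J$ be the convex hull of the support of $p$, and fix $\kappa\in(0,1)$.

\textbf{Step 1:} We show that suitable laws near $p^\kappa$ belong to $\cM$. Choose a compact interval $K$ in the interior of $J$ whose interior contains $m+\kappa(J-m)$. Since $\Phi_p>\Phi_{\delta_m}$ in the interior of $J$, \eqref{contract} shows that $\Phi_p-\Phi_{p^\kappa}$ has a positive minimum on $K$. Let $p'$ be a law on $K$ with mean $m$. Outside $K$ we have $\Phi_{p'}=\Phi_{\delta_m}\le\Phi_p$. On $K$ we have $|\Phi_{p'}-\Phi_{p^\kappa}|\le W_2(p',p^\kappa)$. By Proposition \ref{mixing}, there is $\eta_0>0$ such that
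\begin{equation}\label{slack}
p'\in\cM\quad\text{for every law $p'$ on $K$ with mean $m$ and }W_2(p',p^\kappa)<\eta_0.
\end{equation}

\textbf{Step 2:} We build an approximate solution. Cut $\Omega$ by a hyperplane into open sets $\Omega_1,\Omega_2$ with $|\Omega_1|=\alpha|\Omega|$. Let $\beta_0$ be a function with law $\lambda+\alpha\delta_{\overline\theta}$ that equals $\overline\theta$ on $\Omega_1$. Its mean is $m$. Choose $\chi\in C_c^\infty(\Omega_1;[0,1])$ close to $\mathbf 1_{\Omega_1}$ in $L^2$. Choose $\beta:\Omega\to J$ close to $\beta_0$ in $L^2$, with $\beta-\overline\theta\in C_c^\infty(\Omega_2)$. Put
\[
\Psi(\sigma,x,y)=m+\kappa\big(\beta(x)-\overline\beta+\chi(x)(S_\sigma\theta(y)-\overline\theta)\big),
\]
and let $p_\sigma$ be its law in the variables $(x,y)$. The number $\beta+\chi(S_\sigma\theta-\overline\theta)$ lies in $[-1,1]$, and it lies in $J$ when $\sigma=0$. Given $\eta\in(0,\eta_0)$, we can therefore choose $\chi$ and $\beta$ so that $\max|\Psi|<1$, the range of $\Psi(0,\cdot,\cdot)$ lies in the interior of $K$, and
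\[
W_2(p_0,p^\kappa)<\eta,\qquad W_2(p_{\sigma_1},q^\kappa)<\eta.
\]

Let $\Theta(\sigma,\cdot)$ be the periodic function of mean zero with $\Theta_{yy}=S_\sigma\theta-\overline\theta$. Then $\Theta_\sigma+\Theta_{yyyy}=0$. For $0\le t\le\sigma_1\epsilon^4$ define
\begin{align*}
\phi(t,x)&=m+\kappa(\beta(x)-\overline\beta)+\kappa\epsilon^2\Delta\big[\chi(x)\Theta(t/\epsilon^4,x_1/\epsilon)\big],\\
\tilde\mu(t,x)&=\kappa\epsilon^{-2}\chi(x)\Theta_\sigma(t/\epsilon^4,x_1/\epsilon).
\end{align*}
Both functions are constant near $\partial\Omega$. Moreover $\overline\phi=m$, $\phi_t=\Delta\tilde\mu$, and
\[
\phi(t,x)=\Psi(t/\epsilon^4,x,x_1/\epsilon)+O(\epsilon)
\]
uniformly. Thus $f(\phi)$ is bounded for small $\epsilon$. By periodic averaging, $[\phi(\sigma\epsilon^4)]\to p_\sigma$ uniformly in $\sigma$. Finally,
\[
\tilde\mu+\Delta\phi-f(\phi)=\kappa\epsilon^{-2}\chi(\Theta_\sigma+\Theta_{yyyy})+O(\epsilon^{-1})=O(\epsilon^{-1}).
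\]

\textbf{Step 3:} For small $\epsilon$, \eqref{slack} gives $[\phi(0)]\in\cM$. By (R) we can reach, in time at most $\epsilon$, a state at rest with $\|\varphi-\phi(0)\|_{-1}^2\le\epsilon^3$. Restart the clock and hold the fluid at rest. Lemma \ref{stab}(ii) gives, for $e=\varphi-\phi$,
\[
\sup_{[0,\sigma_1\epsilon^4]}\|e\|_{-1}^2+\int_0^{\sigma_1\epsilon^4}\|\nabla e\|^2\,dt\le C\epsilon^3.
\]
At some $t\in[(\sigma_1-\epsilon)\epsilon^4,\sigma_1\epsilon^4]$ we therefore have $\|\nabla e\|^2\le C\epsilon^{-2}$. At that time $\|e\|^2\le C\sqrt\epsilon$, by \eqref{interp}. Letting $\epsilon\to0$, we obtain $p_{\sigma_1}\in\cM$. Since $\cM$ is closed, we conclude by letting $\eta\to0$ and then $\kappa\to1$.
\end{proof}

Both operations can be applied to any portion of the fluid, and the following notation records this. Let $p,q$ be finite nonnegative measures on $[-1,1]$ with equal mass and first moment. We write $p\goes q$ if, for every $\alpha>0$ and every nonnegative measure $\lambda$,
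\[
\lambda+\alpha p\in\cM\ \Longrightarrow\ \lambda+\alpha q\in\cM.
\]
This relation is reflexive and transitive. Two instances of it can be added, and an instance can be multiplied by a positive number. By Proposition \ref{mixing}, $p\goes q$ whenever $q\cx p$. Under the hypothesis on $\theta$ in Proposition \ref{layers}, $[\theta]\goes[S_{\sigma_1}\theta]$.

Next we show that any inhomogeneous portion yields a small amount of any prescribed mixture.

\begin{proposition}\label{spread}
Let $p$ be a finite nonnegative measure on $[-1,1]$ whose support has at least two points. Let $p'$ be a finite nonnegative measure with compact support in $(-1,1)$. Then there are $\alpha>0$ and $q\ge\alpha p'$ such that $p\goes q$.
\end{proposition}

\begin{proof}
Let $s_-<s_+$ be the infimum and supremum of the union of the supports of all $q$ with $p\goes q$. Suppose first that $p'$ is supported in a compact interval $K\subset(s_-,s_+)$. The set $\{q:p\goes q\}$ is convex, so one of its elements has mass on both sides of $K$. Mix each of these two portions to its barycentre. This produces atoms at points $x_-<\min K$ and $x_+>\max K$. Let $p''$ be the measure on $\{x_-,x_+\}$ with the mass and first moment of $p'$. The two atoms contain $\alpha p''$ for some $\alpha>0$, and $p'\cx p''$. This proves the assertion for such $p'$.

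It remains to show that $s_\pm=\pm1$. Suppose that $s_+<1$. Take a smooth periodic $\theta_0\le0$ with $\theta_0(y)=-y^4$ near $y=0$. Since $\partial_\sigma S_\sigma\theta_0(0)=24$ at $\sigma=0$, we have $c:=S_{\sigma_1}\theta_0(0)>0$ for some $\sigma_1>0$. For small $\epsilon>0$, the function
\[
\theta=s_++\epsilon(\theta_0-c/2)
\]
has compact range in $(s_-,s_+)$, and $|S_\sigma\theta|\le1$ for $\sigma\le\sigma_1$. By the first part, there are $\alpha>0$ and $\lambda\ge0$ with
\[
p\goes\lambda+\alpha[\theta]\goes\lambda+\alpha[S_{\sigma_1}\theta].
\]
But $S_{\sigma_1}\theta(0)>s_+$, which contradicts the definition of $s_+$. The argument for $s_-$ is symmetric.
\end{proof}

\subsection{Characterization of the reachable states}
We can now prove the main result.

\begin{theorem}\label{main}
Let $d\in\{2,3\}$, let $F$ be given by \eqref{log}, and let $(\rho,\bv)\in\cD\times D(A)$. For $\psi\in\cB$ the following are equivalent.
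\begin{itemize}
\item[(i)] There are times $t_n\to0$ and trajectories from $(\rho,\bv)$ with $\varphi_n(t_n)\to\psi$ in $L^2$.
\item[(ii)] $\int_\Omega h(\psi)\le\int_\Omega h(\rho)$ for every entropy $h$.
\item[(iii)] $\psi\preceq\rho$, that is, \eqref{ODE} has a solution $z\in H^1_0(-1,1)$.
\item[(iv)] For every sequence of positive times $t_n\to0$ and every $\bv_1\in D(A)$, there are trajectories from $(\rho,\bv)$ with $\varphi_n(t_n)\to\psi$ in $L^2$ and $\bu_n(t_n)=\bv_1$.
\end{itemize}
\end{theorem}

The essential implication is from (ii) to (iv), and we divide it into three steps. In the first we find an auxiliary mixture whose relaxation has the required effect on $\Phi$. In the second we show that an arbitrarily small amount of it is enough. In the third we adjust the final time and velocity.

\begin{proof}
Clearly (iv) implies (i). Proposition \ref{entropy} shows that (i) implies (ii), and Proposition \ref{dual} shows that (ii) and (iii) are equivalent. Assume (ii), and put $p=[\rho]$, $q=[\psi]$. If $\rho$ is constant, the entropy $s^2$ gives $\psi=\rho$, and we go directly to Step 3. Otherwise fix $\kappa\in(0,1)$ and a compact interval $K\subset(-1,1)$ whose interior contains $I_\kappa$. Put $\Gamma^\kappa=\Phi_{p^\kappa}-\Phi_{q^\kappa}$.

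\textbf{Step 1:} We claim that for every $\eta>0$ there are measures $p_0\goes p_1$, both supported in $K$, such that
\begin{equation}\label{claim}
\Phi_{p_0}-\Phi_{p_1}<\Gamma^\kappa+\eta\quad\text{on }K.
\end{equation}
The functions $\Phi_{p_0}-\Phi_{p_1}$ arising from such pairs form a convex cone in $C(K)$. Suppose that it misses the open convex set of functions smaller than $\Gamma^\kappa+\eta$. The Hahn-Banach theorem gives a nonzero measure $\omega$ on $K$ that is nonnegative on the cone and nonpositive on that set. The second property implies $\omega\ge0$ and
\[
\int\Gamma^\kappa\,d\omega\le-\eta\,\omega(K)<0.
\]
Let $a$ be the convolution of $\omega$ with a nonnegative even mollifier of radius $\epsilon<\operatorname{dist}(I_\kappa,\partial K)$. We take $\epsilon$ so small that $\int a\Gamma^\kappa<0$. Let $h''=a$.

Let $\theta$ be smooth and periodic with values in $I_\kappa$. For all sufficiently small $\sigma>0$ and all $|c|\le\epsilon$, we have $[\theta+c]\goes[S_\sigma\theta+c]$, with both measures supported in $K$. Integrate the corresponding inequality for $\omega$ in $c$ against the mollifier. By \eqref{pairing},
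\[
\int h\,d\big([\theta]-[S_\sigma\theta]\big)=\int a\,\big(\Phi_{[\theta]}-\Phi_{[S_\sigma\theta]}\big)\,ds\ge0.
\]
Differentiation at $\sigma=0$ shows that $h$ satisfies the hypothesis of Lemma \ref{profiles} on $I_\kappa$. The sign of $Q$ is unchanged by an affine change of variable. Hence $s\mapsto h(m+\kappa(s-m))$ is an entropy, and (ii) gives
\[
\int a\Gamma^\kappa=\int h\,d(p^\kappa-q^\kappa)\ge0.
\]
This contradiction proves the claim.

\textbf{Step 2:} Let $p_*$ be a law with mean $m$ supported at two points of $(-1,1)\setminus K$, one on each side of $K$. Then $\Phi_{p_*}-\Phi_{\delta_m}$ is nonnegative and has a positive minimum on $K$. Fix $\epsilon>0$. By Proposition \ref{spread}, there are $\alpha>0$ and $\lambda_1\ge0$ with
\begin{equation}\label{supply1}
\epsilon p^\kappa\goes\alpha p_*+\lambda_1.
\end{equation}
Choose $p_0\goes p_1$ as in \eqref{claim}, with $\eta=\alpha\min_K(\Phi_{p_*}-\Phi_{\delta_m})$. Both $\Phi_{p_0}-\Phi_{p_1}$ and $\Gamma^\kappa$ vanish outside $K$. Therefore
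\[
\Phi_{p_0}-\Phi_{p_1}\le\Gamma^\kappa+\alpha(\Phi_{p_*}-\Phi_{\delta_m})\quad\text{on }\R.
\]
With $\hat p=p^\kappa+\alpha p_*$ and $\hat q=q^\kappa+\alpha\delta_m$, this says that $\hat q+p_0\cx\hat p+p_1$. Thus
\[
\hat p+p_0\goes\hat p+p_1\goes\hat q+p_0.
\]
The auxiliary measure $p_0$ is recovered exactly. Divide this relation by an integer $N$ and apply it $N$ times, each time to a new $N$-th part of $\hat p$. We get
\begin{equation}\label{cycle}
\hat p+\tfrac1Np_0\goes\hat q+\tfrac1Np_0\qquad\text{for every }N\ge1.
\end{equation}
By Proposition \ref{spread} again, for large $N$ there is $\lambda_2\ge0$ with
\begin{equation}\label{supply2}
\epsilon p^\kappa\goes\tfrac1Np_0+\lambda_2.
\end{equation}
Combining \eqref{supply1}, \eqref{supply2} and \eqref{cycle}, we obtain
\[
(1+2\epsilon)p^\kappa\goes\hat p+\tfrac1Np_0+\lambda_1+\lambda_2\goes q^\kappa+\lambda_3,
\]
where $\lambda_3\ge0$ has mass $2\epsilon$. Now $p^\kappa\in\cM$, by \eqref{contract} and Proposition \ref{mixing}. Hence $(q^\kappa+\lambda_3)/(1+2\epsilon)\in\cM$. Letting $\epsilon\to0$ and then $\kappa\to1$, we conclude that $q\in\cM$.

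\textbf{Step 3:} Let $t_n\to0$ and $\bv_1$ be given. By (R), for each $n$ we can reach a state at rest, with concentration within $1/n$ of $\psi$, at a time $s_n<t_n$. On $[s_n,t_n]$ let the velocity pass linearly from $0$ to $\bv_1$. Lemma \ref{short} gives $\varphi_n(t_n)\to\psi$. This proves (iv).
\end{proof}

\section{Sharp loss of amplitude for small data}\label{sec:small}

By Example \ref{exrigid}, changing the shape of the law forces a loss of amplitude. We now compute this loss near the homogeneous state.

Let $\xi\in H^3(\Omega)\cap D(A_N)$ and $\zeta\in L^\infty(\Omega)$ have mean zero, and normalize them by $\overline{\xi^2}=\overline{\zeta^2}=1$. For small $\delta>0$ we have $m+\delta\xi\in\cD$. Let $\kappa(\delta)$ be the largest $\kappa\ge0$ such that $m+\kappa\delta\zeta$ is reachable from $m+\delta\xi$ in the sense of Theorem \ref{main}. By part (ii) of that theorem, $\kappa(\delta)$ exists, is at most one, and does not depend on the initial velocity. Put
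\[
G(s)=\frac1{2|\Omega|}\int_\Omega\big[(s-\xi)_+^2-(s-\zeta)_+^2\big]\,dx.
\]
This is the compactly supported third primitive of $[\xi]-[\zeta]$. It vanishes identically only when $\zeta$ is a rearrangement of $\xi$.

\begin{theorem}\label{sharp}
As $\delta\to0$,
\[
1-\kappa(\delta)=2\,\|G\|_{L^2(\R)}\sqrt{\frac{\delta}{1-m^2}}+o(\sqrt\delta).
\]
\end{theorem}

\begin{proof}
If $G=0$, then $\kappa(\delta)=1$. So assume $G\ne0$, and write $\|G\|_2$ for its norm.

\textbf{Step 1:} We rescale the criterion. Choose $b$ with $|\xi|,|\zeta|\le b$, and set
\[
L_\pm=\frac{1\mp m}\delta,\qquad\Lambda=\frac1{L_-}+\frac1{L_+}=\frac{2\delta}{1-m^2}.
\]
For $\kappa\in[0,1]$ let
\[
\Gamma_\kappa=\Phi_{[\xi]}-\Phi_{[\kappa\zeta]},\qquad G_\kappa(s)=\int_{-\infty}^s\Gamma_\kappa,\qquad\epsilon=\int\Gamma_\kappa=\frac{1-\kappa^2}2.
\]
The function $\Gamma_\kappa$ is supported in $[-b,b]$, and $G_\kappa\to G$ uniformly as $\kappa\to1$. Replace $z(s)$ by $\delta^{-3/2}z(m+\delta s)$. Then $m+\kappa\delta\zeta\preceq m+\delta\xi$ if and only if there is $z\in H^1_0(-L_-,L_+)$ with
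\begin{equation}\label{scaled}
3(zz')'-2(z')^2+\Gamma_\kappa\ge0\quad\text{on }\R.
\end{equation}
We must show that the least possible $\epsilon$ is $(1+o(1))\sqrt{2\Lambda}\,\|G\|_2$.

\textbf{Step 2:} We prove the upper bound. Fix $\eta>0$. For a constant $Z>0$ put
\[
\epsilon_\pm=\frac{9(1+\eta)Z^2}{4L_\pm},\qquad\omega_0(s)=\frac{2(G(s)^2+\eta)}{9Z^2},\qquad\epsilon=\epsilon_-+\epsilon_++\int_{-b}^b\omega_0.
\]
Choose $Z$ to minimize $\epsilon$. Then $Z\to\infty$ as $\delta\to0$, and
\begin{equation}\label{upper}
\epsilon=\sqrt{2\Lambda(1+\eta)\big(\|G\|_2^2+2b\eta\big)}.
\end{equation}
Let $\kappa$ correspond to this $\epsilon$. Define $w$ on $[-b,b]$ by
\[
w(0)=Z^2,\qquad\frac32w'(s)=\epsilon_--G_\kappa(s)+\int_{-b}^s\omega_0.
\]
Then $w'=-\frac23G+o(1)$ and $w=Z^2+O(1)$ uniformly. For small $\delta$ it follows that $w>0$ and $(w')^2/(2w)\le\omega_0$. Hence $z=\sqrt w$ satisfies
\[
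3(zz')'-2(z')^2+\Gamma_\kappa=\omega_0-\frac{(w')^2}{2w}\ge0\quad\text{on }(-b,b).
\]
Also $\frac32w'(\pm b)=\mp\epsilon_\pm$. On each side, continue $Y=w^{2/3}$ by its tangent line until it vanishes, and by zero afterwards. The two affine pieces have lengths
\[
\frac{9w(\pm b)}{4\epsilon_\pm}=\frac{1+o(1)}{1+\eta}L_\pm<L_\pm-b.
\]
Thus $z=Y^{3/4}$ belongs to $H^1_0(-L_-,L_+)$. By \eqref{Y}, the function $zz'$ is continuous on $\R$, and equality holds in \eqref{scaled} outside $[-b,b]$. So \eqref{scaled} holds. As $\eta$ is arbitrary, \eqref{upper} gives the upper bound. In particular, $\kappa(\delta)\to1$.

\textbf{Step 3:} We prove the lower bound. Let $z$ solve \eqref{scaled} with $\kappa=\kappa(\delta)$. Then $\omega=3(zz')'+\Gamma_\kappa$ is a nonnegative measure of mass $\epsilon\to0$, with $\omega\ge2(z')^2$. Moreover
\begin{equation}\label{flux}
3zz'(s)=\omega((-\infty,s])-G_\kappa(s)\quad\text{for a.e. }s.
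\end{equation}
With $Z=\max_{[-b,b]}|z|$, this gives $Z>0$ and
\[
\omega([-b,b])\ge\frac2{9Z^2}\int_{-b}^b(3zz')^2\,ds=\frac{2\|G\|_2^2+o(1)}{9Z^2}.
\]
Hence $Z\to\infty$. The oscillation of $z$ on $[-b,b]$ is at most $\sqrt{b\epsilon}$, so $z(\pm b)^2=(1+o(1))Z^2$.

Let $b'\le L_+$ be the first zero of $z$ to the right of $b$. On $(b,b')$ we have $\Gamma_\kappa=0$, and $zz'$ has bounded variation. So \eqref{Y} holds there in the sense of measures, and $Y=|z|^{4/3}$ is convex. Since $Y(b')=0$, we get $Y'(b+)\le-Y(b)/L_+$. By \eqref{flux},
\[
\omega((b,\infty))=-\frac94\sqrt{Y(b)}\,Y'(b+)\ge\frac{9z(b)^2}{4L_+}.
\]
In the same way, $\omega((-\infty,-b))\ge9z(-b)^2/(4L_-)$. Adding the three contributions, we obtain
\[
\epsilon\ge(1-o(1))\Big(\frac{2\|G\|_2^2}{9Z^2}+\frac94\Lambda Z^2\Big)\ge(1-o(1))\sqrt{2\Lambda}\,\|G\|_2.
\]
Since $\epsilon=(1+o(1))(1-\kappa(\delta))$, the theorem follows.
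\end{proof}

\section{The value function}\label{sec:value}

We return to the optimal control problem. For $R>0$, $\gamma\ge0$, $0\le\tau<T$ and $(\rho,\bv)\in\cD\times D(A)$, define
\[
\cV_{R,\gamma}(\tau,\rho,\bv)=\inf\Big\{\int_\tau^T\Big(l(t,\varphi)+\frac\gamma2\big(\|\bu\|^2+\|\rU\|^2\big)\Big)dt+g(\varphi(T),\bu(T))\Big\}.
\]
The infimum is taken over trajectories from $(\rho,\bv)$ with $\|\rU(t)\|\le R$ for a.e.\ $t$.

\begin{assumption}\label{costs}
The function $l:[0,T]\times\cB\to\R$ is bounded and continuous. The function $g:\cB\times\Gd\to\R$ is bounded below and continuous for the norm of $L^2\times\Vd'$. It is Lipschitz in its first argument, uniformly in the second.
\end{assumption}

The model cost of \cite{DP} corresponds to $l=\frac12\|\varphi\|^2$, $g=\frac12(\|\varphi\|^2+\|\bu\|_{\Vd'}^2)$ and $\gamma=1$. These functions $l$ and $g$ satisfy Assumption \ref{costs}.

\begin{theorem}\label{value}
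Under Assumption \ref{costs}, $\cV_{R,\gamma}$ converges pointwise, as $R\to\infty$ and $\gamma\to0$, to a finite function $\cV_\infty$ with the following properties.
\begin{itemize}
\item[(i)] If $\rho,\psi\in\cD$ and $\psi\preceq\rho$, then $\cV_\infty(\tau,\rho,\bv)\le\cV_\infty(\tau,\psi,\bv_1)$ for all $\tau<T$ and $\bv,\bv_1\in D(A)$. In particular, $\cV_\infty(\tau,\rho,\bv)$ depends only on $\tau$ and $[\rho]$.
\item[(ii)] For every $(\rho,\bv)\in\cD\times D(A)$,
\[
\lim_{\tau\uparrow T}\cV_\infty(\tau,\rho,\bv)=\hat g(\rho):=\inf\{g(\psi,\bv_1):\ \psi\in\cB,\ \psi\preceq\rho,\ \bv_1\in\Gd\}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
Let $\cV_\infty$ be the infimum of the cost with $\gamma=0$ over all trajectories. It is finite and $\cV_\infty\le\cV_{R,\gamma}$. Each trajectory is admissible for large $R$, and its term in $\gamma$ tends to zero. This proves the convergence.

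\textbf{Step 1:} We prove (i). Let $(\varphi,\bu)$ be a trajectory on $[\tau,T]$ from $(\psi,\bv_1)$, with control $\rU$. By Theorem \ref{main}, we can steer $(\rho,\bv)$ to $(\psi_n,\bv_1)$ at time $\tau+t_n$, where $t_n\to0$, $\psi_n\in\cD$ and $\psi_n\to\psi$. Continue with the velocity $\bu_n(t)=\bu(t-t_n)$, and let $\varphi_n,\mu_n$ be given by Theorem \ref{exist}. This is a trajectory, because the required control
\[
\rU_n(t)=\big(\rU+\mathcal P(\mu\nabla\varphi)\big)(t-t_n)-\mathcal P(\mu_n\nabla\varphi_n)(t)
\]
belongs to $L^\infty(\tau+t_n,T;\Gd)$.

By Lemma \ref{stab}(i), $\varphi_n\to\varphi$ in $L^2(\tau,T;L^2)$ and $\|\varphi_n(T)-\varphi(T)\|_{-1}\to0$. The same lemma bounds $\int_{\tau+t_n}^T\|\nabla\varphi_n\|^2dt$. So $E(\varphi_n)\le C$ at some time in $[\tau+t_n,T]$, with $C$ independent of $n$. By \eqref{energy}, $\frac d{dt}E(\varphi_n)\le\frac14\|\bu_n\|^2$. Hence $\varphi_n(T)$ is bounded in $H^1$, and it converges to $\varphi(T)$ in $L^2$. Finally, $\bu_n(T)\to\bu(T)$ weakly in $\Gd$, and therefore strongly in $\Vd'$.

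The costs of $(\varphi_n,\bu_n)$ thus converge to the cost of $(\varphi,\bu)$, which gives the inequality in (i). If $[\psi]=[\rho]$, the inequality holds in both directions.

\textbf{Step 2:} We prove (ii). The running cost is $O(T-\tau)$. By Theorem \ref{main}(iv) and the density of $D(A)$ in $\Gd$, the upper limit is at most $\hat g(\rho)$.

Conversely, let $\tau_n\to T$, and let $(\varphi_n,\bu_n)$ be any trajectories on $[\tau_n,T]$ from $(\rho,\bv)$. Every subsequence has a further subsequence along which $[\varphi_n(T)]$ converges to a law $q$. By Propositions \ref{entropy} and \ref{dual}, every function with law $q$ is $\preceq\rho$. By Lemma \ref{rearr}, there are functions $\psi_n$ with law $q$ such that $\|\psi_n-\varphi_n(T)\|\to0$. Therefore
\[
g(\varphi_n(T),\bu_n(T))\ge g(\psi_n,\bu_n(T))-o(1)\ge\hat g(\rho)-o(1).
\]
This gives the lower limit and completes the proof.
\end{proof}

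\begin{example}
For the tracking cost $g=\frac12\|\varphi-\psi_d\|^2$, the terminal value $\hat g(\rho)$ is half the squared distance from $\psi_d$ to the closed convex set $\{\psi\in\cB:\psi\preceq\rho\}$. It vanishes for the targets of Example \ref{expure}, which contain both pure phases. If $m=0$ and the law of $\rho$ is not symmetric, then Example \ref{exrigid} shows that it is positive for $\psi_d=-\rho$, although this target has the same mean, variance and energy as $\rho$.
\end{example}

\end{document}
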